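# Inventory Planning from Stock-Out Signals Alone: Carry-Over Slows Learning from $T^{-1/2}$ to $T^{-1/3}$

Claude

*Autonomous unpublished manuscript*

We consider a lost-sales inventory system with an unknown demand distribution, in which the manager learns only whether the shelf is empty at the end of each period. For perishable goods, this signal is known to suffice for an average regret of $O(T^{-1/2})$. The same rate is known for non-perishable goods when sales are recorded. We show that the rate changes when stock is carried over and only the signal is available. For demand on a bounded interval with a density of bounded variation, the minimax average regret is $\Theta(T^{-1/3})$, with no logarithmic gap. Regret is measured against the best policy that knows the distribution and receives the same signals.

*Key words:* Non-parametric Demand; Stock-Out Feedback; Zero-Balance Walk; Busy Period; Minimax Regret

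## 1. Introduction

Huh and Rusmevichientong [10] showed that inventory can be managed well with no knowledge of the demand distribution. Their AIM algorithm comes within $O(T^{-1/2})$ of the optimal average cost over $T$ periods, whether leftover stock perishes or is carried over. However, it uses different data in the two cases. For perishable goods, it needs one bit per period: whether the shelf sold out. For non-perishable goods, it needs the sales quantity, from which it obtains the stock on hand.

We ask what that single bit can achieve when stock is carried over. This is the position of a supplier who fills a remote bin and hears only when it runs empty. The hidden stock follows Lindley's recursion, like the auxiliary GI/D/1 queue in [10], and the manager sees only the ends of its busy periods.

Let $y_t$ be the stock after ordering in period $t$, and let $Q_F(y)$ be the expected one-period cost under the demand distribution $F$. The average regret of a policy $\pi$ is

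$$\Delta_T(\pi,F)=\frac1T\left(E\sum_{t=1}^T Q_F(y_t)-\mathrm{OPT}_T(F)\right),$$

where $\mathrm{OPT}_T(F)$ is the least expected cost of a manager who knows $F$ and has the same observations. In the settings of [10], $\mathrm{OPT}_T(F)/T$ is the newsvendor cost, so this is the criterion used there. Our result completes the following table.

| | Sales observed | Stock-out signal only |
|---|---|---|
| Perishable | $O(T^{-1/2})$ [10] | $O(T^{-1/2})$ [10] |
| Non-perishable | $O(T^{-1/2})$ [10] | $\Theta(T^{-1/3})$ (Theorem 2) |

### 1.1 Algorithm Overview

Between stock-outs, any policy follows a fixed sequence of orders, which we call a *plan*. There are infinitely many orders to choose, and the cost of a plan is never observed. We show that two quantities nevertheless determine this cost to within $O(\delta)$. One is the function $Q_F$, known to within $\delta$. The other is the probability that the *first* order of the plan sells out. Our algorithm estimates $Q_F$ with about $T^{2/3}$ random probes, and then solves a bandit problem whose arms are the possible first orders.

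The lower bound comes from the same probability. A stock-out tells the manager exactly how much stock she has, and that information has value. The cost therefore depends on point values of $F$, whereas the newsvendor cost depends only on integrals of $F$.

### 1.2 Literature Review and Our Contributions

*Learning from Sales Data.* Besbes and Muharremoglu [4] study the effect of censoring in the repeated newsvendor problem. Square-root regret with carry-over has been extended from [10] to capacitated systems by Shi et al. [15], to dependent demand by Hihat et al. [9], and to general convex constraints by Pineci and Xu [14]. Han et al. [8] obtain near-optimal rates for episodic multi-period problems. All of these policies observe the stock on hand.

*Unobserved Inventory.* Our observation model is the zero-balance walk of Bensoussan et al. [3], who study discounted optimal policies. Bai et al. [2] prove that an average-cost optimal policy exists. They compare initial states by letting one policy copy another, an idea that we also use. Both papers take the demand distribution as known. We are not aware of an earlier regret bound for this model.

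*Learning from Threshold Signals.* Burnetas and Smith [5] learn a perishable order quantity by stochastic approximation. Kleinberg and Leighton [11] prove a $T^{2/3}$ lower bound on cumulative regret in posted pricing by hiding a small bump in a flat revenue curve. Cesa-Bianchi et al. [6] obtain the same exponent for an objective that combines a point value and an integral of an unknown distribution function. We follow the strategy of [11]. Here, however, the curve to be flattened is the value of a partially observed control problem, and the signals depend on a hidden state.

*Mathematical Contributions.*

- We determine the minimax rate of learning from stock-out signals with carry-over (Theorem 2). The lower bound holds for all positive holding and penalty costs.
- We show that, up to a bounded burst, optimal orders are dominated by the input of a stable GI/D/1 queue, uniformly over the horizon and the demand distribution (Lemma 3).
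- We reduce the evaluation of all plans to the newsvendor cost function and one stock-out probability per plan (Theorem 6).

### 1.3 Organization

Section 2 gives the model, the algorithm, and both bounds. Section 3 comments on the results, and Section 4 concludes. The appendices contain the proofs of the auxiliary lemmas.

## 2. Adaptive Inventory Control from Stock-Out Signals

We state the main result in Section 2.2, after describing the model in Section 2.1. Section 2.3 develops the tools. The upper bound is proved in Section 2.4 and the lower bound in Section 2.5.

### 2.1 Problem Formulation

The demands $D_1,D_2,\ldots$ are independent, with distribution function $F$, density $f$ on $[0,1]$, and mean $\mu_F$. The unit costs $h,b>0$ are fixed and known. Starting from $x_1=0$, period $t$ proceeds as follows.

(i) The manager orders $u_t\ge0$, as a function of earlier signals and an independent random seed. The stock becomes $y_t=x_t+u_t$.

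(ii) She incurs the cost $h[y_t-D_t]^++b[D_t-y_t]^+$, which she does not observe.

(iii) The stock $x_{t+1}=[y_t-D_t]^+$ is carried over. She observes only whether $x_{t+1}=0$, an event that we call a *stock-out*.

With $G_F(y)=\int_0^yF(x)\,dx$, we have $\mu_F=1-G_F(1)$ and

$$Q_F(y)=b(\mu_F-y)+(b+h)G_F(y). \tag{1}$$

*Orders above one are unnecessary.* Given any policy, cap each order at one and add the excess to the next order. While some excess is outstanding, the stock after ordering is at least one, so neither system stocks out. The signals are thus unchanged almost surely. The cost does not increase, because $Q_F$ is increasing on $[1,\infty)$. This transformation does not depend on $F$.

*Cycles and plans.* A *cycle* starts with an empty shelf and ends at the next stock-out. Given the seed and the history at its start, the orders in a cycle follow a deterministic *plan* $p=(p_1,p_2,\ldots)$. Number the demands from the start of the cycle and let $S_k=D_1+\cdots+D_k$. The cycle length and the stock after the $k$th order are

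$$\tau=\min\{k:S_k\ge p_1+\cdots+p_k\},\qquad Y_k=p_1+\cdots+p_k-S_{k-1}\quad(k\le\tau).$$

The expected cost and expected length of the cycle are

$$A_F(p)=E\sum_{k\le\tau}Q_F(Y_k),\qquad N_F(p)=E\tau\ge1 .$$

We write $\sigma p=(p_2,p_3,\ldots)$, and $(y,v)$ for the plan that orders $y$ and then follows $v$.

### 2.2 BIM Algorithm

Let $\mathcal D_M$ be the set of distributions on $[0,1]$ with density at most $M$. Let $\mathcal F_L\subset\mathcal D_L$ consist of those whose density, extended by zero to $\mathbb R$, has total variation at most $L$. For example, every unimodal density bounded by $L/2$ qualifies.

**Assumption 1.** *The manager knows $T$ and a number $L$ such that $F\in\mathcal F_L$.*

Given a density bound $M$, let $n_0=\lceil432M^2\rceil$, and choose the least integer $B$ and the number $\kappa$ such that

$$\sum_{n=n_0}^{B}\frac1{4n}>1+\frac{2b}h,\qquad \kappa=\frac1{48BM}. \tag{2}$$

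Define

$$\mathcal P(\nu)=\left\{p\in[0,1]^{\mathbb N}:\ p_k+\cdots+p_{k+n-1}\le\nu n+B\ \text{ for all }k\ge3,\ n\ge1\right\}.$$

This set is compact in the product topology and closed under $\sigma$. Its first two coordinates range freely over $[0,1]$. We call $\nu$ *admissible* for $F\in\mathcal D_M$ if $\mu_F-4\kappa\le\nu\le\mu_F-\kappa$. Admissible values are positive, since $\mu_F\ge1/(2M)$.

The Blind Inventory Management (BIM) algorithm takes $M=L$ and $K=\lceil T^{1/3}\rceil$.

*Phase 1.* Run $K^2$ cycles with plans $(U_i,0,0,\ldots)$, where the $U_i$ are independent and uniform on $[0,1]$. Let $\hat G(y)$ be the fraction of these cycles in which $U_i\le y$ and the first period has no stock-out. Choose $\tilde F\in\mathcal F_L$ to minimize $\sup_{[0,1]}|G_{\tilde F}-\hat G|$, and set $\nu=\mu_{\tilde F}-2\kappa$.

*Phase 2.* Run the plan $(a,0,0,\ldots)$ once for each $a$ in the grid $\{0,1/K,\ldots,1\}$. From then on, let $n_a$ count the Phase 2 cycles with first order $a$, and let $\hat F(a)$ be the fraction of them with no stock-out in the first period. For a plan $p$ with $p_1$ in the grid, put $z=\hat F(p_1)-\tilde F(p_1)$ and

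$$\hat\lambda(p)=\frac{A_{\tilde F}(p)+zA_{\tilde F}(\sigma p)}{\max\{1,\ N_{\tilde F}(p)+zN_{\tilde F}(\sigma p)\}}.$$

In each cycle, use such a plan $p\in\mathcal P(\nu)$ that minimizes $\hat\lambda(p)-r(n_{p_1})$, where $r(n)=K^{1/2}n^{-3/4}$.

Both minimizations need only be solved to within $1/K$. The bonus $r(n)$ is chosen to avoid a logarithmic loss, in the spirit of Audibert and Bubeck [1].

**Theorem 2.** *Fix $b,h>0$.*

- *Upper bound: Under Assumption 1, there is a constant $C=C(b,h,L)$ such that $\Delta_T(\mathrm{BIM},F)\le CT^{-1/3}$ for all $T\ge1$ and $F\in\mathcal F_L$.*
- *Lower bound: There are positive constants $L_0,T_0,c$, depending only on $b$ and $h$, such that for every $T\ge T_0$ and every policy $\pi$, some $F\in\mathcal F_{L_0}$ has $\Delta_T(\pi,F)\ge cT^{-1/3}$.*

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $b$, $h$, and whichever of $M$ and $L$ appear in the hypotheses.

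### 2.3 Preliminaries

#### 2.3.1 Connection Between Optimal Plans and a Stable GI/D/1 Queue

The lower bound requires a slightly more general objective. A *charge* is a continuous function $\psi:[0,1]\to[0,h/(2M)]$, paid on the first order of each cycle. Let $\mathrm{OPT}_T^\psi(F)$ be the infimum of

$$E\Big[\sum_{t\le T}Q_F(y_t)+\sum_{t\le T:\,x_t=0}\psi(u_t)\Big] \tag{3}$$

over policies with orders in $[0,1]$. The choice $\psi=0$ gives $\mathrm{OPT}_T(F)$.

**Lemma 3.** *For every $F\in\mathcal D_M$, charge $\psi$, and horizon $T$, some policy minimizing (3) uses only plans in $\mathcal P(\mu_F-4\kappa)$.*

*Proof.* Deterministic policies form a finite-dimensional cube, with one coordinate for each signal history. Ties $D_t=y_t$ have probability zero, so (3) is continuous on this cube. Take a minimizer, and set its orders to zero after period $T$ and on histories of probability zero. Randomized policies are mixtures and cannot do better.

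Given all demands before a period $s$, the expected remaining objective of this policy is at least

$$\mathrm{OPT}^\psi_{T-s+1}(F)-\frac h{2M}\mathbf 1[x_s>0]. \tag{4}$$

Indeed, a manager with an empty shelf could order $x_s+u_s$ and copy the policy from then on, postponing any excess above one. She would pay one extra charge if $x_s>0$, and none otherwise.

Now fix a history in period $t$, not at the start of a cycle, at which the policy orders $v_1>0$. Let $v_2,v_3,\ldots$ be its further orders until the next stock-out, and put $m=T-t+1$. For $0<\eta<v_1$, consider the deviation that orders $v_1-\eta,v_2,v_3,\ldots$ until its own first stock-out, in its $\tau_\eta$th period, and acts optimally afterwards. Let $Z=E\min\{\tau_\eta-1,m\}$, conditional on the history.

The deviation saves $h\eta$ in each period before $\tau_\eta$, and loses at most $b\eta$ in period $\tau_\eta$. The probability that $\tau_\eta=j$ while the original policy does not stock out is at most $M\eta P(\tau_\eta\ge j)$. By (4) and optimality,

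$$h\eta Z\le b\eta+\frac h{2M}\,M\eta\,(Z+1),$$

so $Z\le1+2b/h$. Since $x_t\ge0$ and future demands are independent of the history, letting $\eta\downarrow0$ gives

$$\sum_{n=1}^{m}P\left(S_j<v_1+\cdots+v_j\text{ for all }j\le n\right)\le1+\frac{2b}h. \tag{5}$$

Let $\nu=\mu_F-4\kappa$, and suppose that one of the policy's plans violates a constraint of $\mathcal P(\nu)$. Take a shortest violating block $v_1,v_2,\ldots$. Its length exceeds $B$. By minimality, all its partial sums $\sum_{i\le j}(v_i-\nu)$ are positive, and its last order exceeds $\nu$. The block therefore lies within the horizon, and (5) gives

$$\sum_{n=1}^BP\left(S_j<j\nu\text{ for all }j\le n\right)\le1+\frac{2b}h. \tag{6}$$

The summands are the tail probabilities of the busy period of a GI/D/1 queue with service time $\nu$.

If $S_n<n\nu$, some cyclic shift of $(\nu-D_i)_{i\le n}$ has all partial sums positive: start just after the last minimum of the partial sums. This is the classical argument of Dvoretzky and Motzkin [7]. The $n$th summand in (6) is thus at least $P(S_n<n\nu)/n$.

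The variance of $D_1$ is at least $1/(12M^2)$, so the Berry–Esseen inequality gives $P(S_n\le n\mu_F)\ge1/2-\sqrt{12}M/\sqrt n\ge1/3$ for $n\ge n_0$. The density of $S_n$ is at most $M$. Hence $P(S_n<n\nu)\ge1/3-4\kappa nM\ge1/4$ for $n_0\le n\le B$, and (6) contradicts (2). □

The next two lemmas are proved in Appendices A and B.

**Lemma 4.** *Let $\nu$ be admissible for $F\in\mathcal D_M$, let $v\in\mathcal P(\nu)$, and let $y\ge0$.*

(i) *Under the plan $(y,v)$, we have $P(\tau>n)\le Ce^{4\kappa y-2\kappa^2n}$. This remains true for independent demands with different laws, if $\nu$ is admissible for each.*

(ii) *On $\mathcal P(\nu)$, the functions $A_F$ and $N_F$ are continuous and at most $C$. They are also continuous in $F$ for the total variation distance, uniformly on $\mathcal P(\nu)$, as long as $\nu$ stays admissible.*

(iii) *Let $W(y)$ be $A_F(y,v)$ or $N_F(y,v)$. Then $W$ is locally Lipschitz, and a version of its derivative satisfies $|W'(y)|\le C(1+y)$.*

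(iv) *If also $F\in\mathcal F_L$, the total variation of $W'$ on $[0,y]$ is at most $C(1+y)$. Only this constant depends on $L$.*

**Lemma 5.** *Let $\nu$ be admissible for $F\in\mathcal D_M$, and let $\psi$ be a charge. Then*

$$\left|\mathrm{OPT}^\psi_T(F)-T\lambda_F^\psi\right|\le C,\qquad\text{where}\quad\lambda^\psi_F=\min_{p\in\mathcal P(\nu)}\frac{A_F(p)+\psi(p_1)}{N_F(p)}.$$

*In particular, $\lambda_F:=\lambda_F^0\in[0,b]$ does not depend on $\nu$. The excess cost $J_F=A_F-\lambda_FN_F$ is nonnegative for every plan with bounded orders and $E\tau^2<\infty$. If a policy $\pi$ uses a plan $p^t\in\mathcal P(\nu)$ whenever a cycle starts in period $t$, then*

$$T\Delta_T(\pi,F)\le E\sum_{t\le T:\,x_t=0}J_F(p^t)+C. \tag{7}$$

#### 2.3.2 Sensitivity of a Cycle to the Demand Distribution

A small error in $G_F$ is compatible with a much larger error in $F$ at a point. The next theorem shows that such an error matters only in the first period of a cycle. In later periods, the randomness of the hidden stock averages it out.

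**Theorem 6.** *Let $\nu$ be admissible for both $F,\tilde F\in\mathcal F_L\cap\mathcal D_M$, and let $\delta=\sup_{[0,1]}|G_F-G_{\tilde F}|$. For $p\in\mathcal P(\nu)$ and $z=F(p_1)-\tilde F(p_1)$,*

$$\left|A_F(p)-A_{\tilde F}(p)-zA_{\tilde F}(\sigma p)\right|+\left|N_F(p)-N_{\tilde F}(p)-zN_{\tilde F}(\sigma p)\right|\le C\delta .$$

*Proof.* Let $\varphi=F-\tilde F$, so that $|\int_0^y\varphi|\le\delta$ for all $y\ge0$. For a function $g$ of bounded variation on an interval, integration by parts over that interval gives

$$\Big|\int g\varphi\Big|\le\delta\left(2\sup|g|+\mathrm{TV}(g)\right). \tag{8}$$

By (1), $|Q_F-Q_{\tilde F}|\le(2b+h)\delta$. Replacing $Q_F$ by $Q_{\tilde F}$ in the definition of $A_F(p)$ therefore changes it by at most $C\delta$.

Let $(\omega,V)$ be either $(Q_{\tilde F},A_{\tilde F})$ or $(1,N_{\tilde F})$. Let $V^{(k)}$ be the expectation of $\sum_{i\le\tau}\omega(Y_i)$ when the first $k$ demands have law $F$ and the others have law $\tilde F$. Then $V^{(0)}=V(p)$, and by Lemma 4(i), $V^{(k)}$ converges to the expectation under $F$. With $W_k(x)=V(x+p_{k+1},\sigma^{k+1}p)$, we have

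$$\begin{aligned}V^{(k)}-V^{(k-1)}&=E_F\Big[\int_0^{Y_k}W_k(Y_k-x)\,d\varphi(x);\ \tau\ge k\Big]\\&=V(\sigma^kp)\,E_F[\varphi(Y_k);\ \tau\ge k]+E_F\Big[\int_0^{Y_k}W_k'(Y_k-x)\varphi(x)\,dx;\ \tau\ge k\Big].\end{aligned}$$

Since $Y_k\le k$, Lemma 4 and (8) bound the last term in absolute value by $C\delta k\,P_F(\tau\ge k)$.

For $k=1$, the first term is $zV(\sigma p)$. For $k\ge2$, integrating over $D_{k-1}$ gives

$$E_F[\varphi(Y_k);\ \tau\ge k]=E_F\Big[\int_0^{Y_{k-1}}\varphi(Y_{k-1}+p_k-x)f(x)\,dx;\ \tau\ge k-1\Big].$$

By (8), this is at most $3L\delta\,P_F(\tau\ge k-1)$ in absolute value. Summing over $k$ with Lemma 4(i) and (ii) completes the proof. □

### 2.4 Proof of the Upper Bound in Theorem 2

*Phase 1.* Consider the variables that equal $U_i$ if the first period of cycle $i$ has no stock-out, and equal 2 otherwise. They are independent. On $[0,1]$, their distribution function is $G_F$ and their empirical distribution function is $\hat G$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $P(\sup|\hat G-G_F|>x)\le2e^{-2K^2x^2}$. Since

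$$\delta:=\sup|G_{\tilde F}-G_F|\le2\sup|\hat G-G_F|+1/K,$$

we obtain $E\delta\le C/K$ and $P(\delta>\kappa)\le Ce^{-cK^2}$.

The total cost never exceeds $CT^2$. At the price of an additive constant, we may therefore analyze the policy that stops ordering after Phase 1 when $\delta>\kappa$. When $\delta\le\kappa$, the value $\nu$ is admissible for both $F$ and $\tilde F$. All plans then lie in $\mathcal P(\mu_F-\kappa)$, so (7) applies. Phase 1, the first $K+1$ cycles of Phase 2, and the event $\delta>\kappa$ together contribute at most $CK^2$ to (7).

*Phase 2.* Condition on Phase 1, with $\delta\le\kappa$. The first-period signals at each grid point $a$ may be generated in advance as an independent Bernoulli sequence. Let $e_{a,n}$ be the value of $|\hat F(a)-F(a)|$ after $n$ of them. Then $Ee_{a,n}^4\le C/n^2$. Write $\lambda(p)=A_F(p)/N_F(p)$. Since $N_F\ge1$, Theorem 6 and Lemma 4(ii) give a constant $C_0$ such that

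$$|\hat\lambda(p)-\lambda(p)|\le C_0(\delta+e_{a,n_a}),\qquad a=p_1.$$

Round the first order of an optimal plan in $\mathcal P(\nu)$ to a nearest grid point $a^*$. By Lemma 4(iii), the resulting plan $p^*$ has $\lambda(p^*)\le\lambda_F+C/K$. Comparing the chosen plan $p$ with $p^*$ gives

$$J_F(p)=N_F(p)(\lambda(p)-\lambda_F)\le C\left(\delta+\frac1K+\xi+e_{a,n_a}+r(n_a)\right), \tag{9}$$

where $\xi=\sup_n[C_0e_{a^*,n}-r(n)]^+$.

To bound $\xi$, let $m_j=\max\{e_{a^*,n}:2^j\le n<2^{j+1}\}$. Doob's inequality gives $Em_j^4\le C4^{-j}$. We use $[x-r]^+\le x^4/r^3$ when $2^j\le K^2$, and $[x-r]^+\le x$ otherwise. This yields

$$E\xi\le C\sum_{2^j\le K^2}K^{-3/2}2^{j/4}+C\sum_{2^j>K^2}2^{-j/2}\le\frac CK.$$

There are at most $T$ cycles, and each pair $(a,n_a)$ occurs at most once. The expected sum of $e_{a,n_a}+r(n_a)$ over cycles is therefore at most

$$\frac{2T}K+\sum_a\sum_{n\ge1}\left(E[e_{a,n}-1/K]^++[r(n)-1/K]^+\right).$$

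For each $a$, the terms with $n\le K^2$ sum to at most $\sum_{n\le K^2}(n^{-1/2}+r(n))\le6K$. For $n>K^2$, we have $r(n)<1/K$ and $E[e_{a,n}-1/K]^+\le CK^3/n^2$, so these terms sum to at most $CK$.

Summing (9) over cycles now gives $T\Delta_T\le C(K^2+T/K)\le CT^{2/3}$. □

### 2.5 Proof of the Lower Bound in Theorem 2

We construct a distribution for which many first orders are almost optimal, and then perturb it to favor one of them. Given $\ell,\beta>0$ and an integer $K$, define

$$\epsilon=\frac\ell K,\qquad I=\left[\tfrac12-\ell,\tfrac12\right],\qquad a_j=\tfrac12-\ell+j\epsilon,\qquad\varphi_j(y)=\frac\beta2\left[\epsilon-|y-a_j|\right]^+.$$

Let $\Lambda(x)=[\min\{x,1-x\}]^+$ and $q=b/(b+h)$.

**Lemma 7.** *There are positive constants $M,L_0,\beta,\gamma,C$ and $\ell\le0.05$, depending only on $b$ and $h$, such that for all large $K$, some distribution $F_0$ and number $\nu$ have the following properties.*

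(i) *$F_0$ and $F_j=F_0-\varphi_j$, for $1\le j<K$, belong to $\mathcal F_{L_0}\cap\mathcal D_M$, and $\nu$ is admissible for all of them.*

(ii) *The density $f_0$ is $4\ell\Lambda$ plus a nonnegative step function supported in $[0.25,0.55]$. Also, $f_0\ge\beta$ on $I$ and $F_0(1/2)\le2q/3$.*

(iii) *For $1\le j<K$, some $p^{(j)}\in\mathcal P(\nu)$ with first order $a_j$ has $J_{F_0}(p^{(j)})\le C\epsilon^2$ and $J_{F_0}(\sigma p^{(j)})\ge\gamma$.*

**Lemma 8.** *Fix any policy, and let $\mathbb P_j$ be the law of its seed and first $T$ signals under $F_j$. Then $\sum_{j=1}^{K-1}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le CT\epsilon^2$.*

These lemmas are proved in Appendices C and D. Write $\lambda_0=\lambda_{F_0}$. By Theorem 6, uniformly over $p\in\mathcal P(\nu)$,

$$A_{F_j}(p)-\lambda_0N_{F_j}(p)=J_{F_0}(p)-\varphi_j(p_1)J_{F_0}(\sigma p)+O(\epsilon^2). \tag{10}$$

Taking $p=p^{(j)}$ shows that $\lambda_{F_j}\le\lambda_0-c\epsilon$ for large $K$.

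Next, let $C_1$ be the upper bound on $J_{F_0}$ over $\mathcal P(\nu)$ given by Lemma 4(ii). For large $K$, the function $\psi=C_1\varphi_j$ is a charge, and (10) shows that $\lambda^\psi_{F_j}\ge\lambda_0-C\epsilon^2$.

Fix a policy $\pi$, which we may assume orders at most one unit per period. Let $X_j=\sum_{t\le T:\,x_t=0}\varphi_j(u_t)$. Its cost under $F_j$ is at least $\mathrm{OPT}_T^\psi(F_j)-C_1E_jX_j$. Applying Lemma 5 with and without the charge, we find

$$T\Delta_T(\pi,F_j)\ge cT\epsilon-CT\epsilon^2-C-C_1E_jX_j. \tag{11}$$

Each $X_j$ is a nonnegative function of the seed and the signals, and $\sum_jX_j\le\beta T\epsilon/2$. By Lemma 8 and the inequalities of Pinsker and Jensen,

$$\frac1{K-1}\sum_{j=1}^{K-1}E_jX_j\le\frac{\beta T\epsilon}2\left(\frac1{K-1}+C\sqrt{\frac T{K^3}}\right).$$

Take $K=\lceil RT^{1/3}\rceil$, with $R$ a sufficiently large constant. For large $T$, the average over $j$ of the right side of (11) is at least $cT\epsilon/2$. Hence $\Delta_T(\pi,F_j)\ge c\ell/(2K)$ for some $j$, which proves the lower bound. □

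## 3. Remarks on the Results

### 3.1 The Newsvendor Cost Is Not Attainable

Suppose that $F\in\mathcal D_M$ and that $Q_F$ has a unique minimizer $y^{NV}$. Then $\lambda_F>Q_F(y^{NV})$. Otherwise, an optimal plan would have $Y_k=y^{NV}$ almost surely for all $k\le\tau$. But it would reach its second period with probability $F(y^{NV})=q>0$, and $Y_2$ has no atoms. Even an informed manager therefore stays a fixed distance from the newsvendor cost, which is why we use $\mathrm{OPT}_T$ as the benchmark.

### 3.2 Prior Knowledge of the Newsvendor Quantity Does Not Help

The distributions $F_j$ agree outside $I$, and they are all below $q$ on $I$. They therefore have the same newsvendor quantity. A manager who is told this quantity has zero regret in each of the other three settings of the table. With carry-over and stock-out signals, her worst-case average regret is still of order $T^{-1/3}$.

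### 3.3 A Critical Ratio for Busy Periods

When $\psi=0$, the deviation in Lemma 3 also applies at the start of a cycle, and it gives $Z\le b/h$. Thus, whenever an optimal policy places an order, the expected number of periods that end with stock on hand before the next stock-out, within the horizon, is at most $b/h$. Under the newsvendor policy with no horizon, this expectation is exactly $q/(1-q)=b/h$. The critical ratio survives as a bound on the busy period.

## 4. Conclusion

Carry-over and one-bit feedback each allow an average regret of $O(T^{-1/2})$, but together they give a minimax rate of $\Theta(T^{-1/3})$. The lower bound applies to every class containing $\mathcal F_{L_0}$, including the class of all distributions on $[0,1]$. The upper bound uses bounded variation of the density, and we do not know the rate without that assumption. We also do not know whether smoother densities permit faster learning. Finally, our constants are large and we make no claim that BIM can be computed efficiently, so a policy with the optimal rate and the simplicity of AIM remains to be found.

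## Appendix A. Proof of Lemma 4

The first $n$ orders of $(y,v)$ total at most $y+B+2+\nu n$, while $ES_n\ge(\nu+\kappa)n$. Hoeffding's inequality gives

$$P(\tau>n)\le\exp\left(-\frac2n\left([\kappa n-y-B-2]^+\right)^2\right)\le e^{4\kappa(y+B+2)-2\kappa^2n}.$$

This proves (i), and implies $E\tau\le C(1+y)$.

Since $Y_k\le y+k$, part (i) bounds $A_F$ and $N_F$ on $\mathcal P(\nu)$. It also shows that truncating the cycle after $m$ periods causes an error that vanishes uniformly as $m\to\infty$. The truncated expectations are continuous in the plan, because ties have probability zero. They are continuous in $F$ for total variation, uniformly in the plan. This proves (ii).

Let $(\omega,V)$ be $(Q_F,A_F)$ or $(1,N_F)$. Conditioning on the first demand gives

$$V(y,v)=\omega(y)+\int_0^yV(v_1+y-x,\sigma v)f(x)\,dx. \tag{12}$$

For a locally Lipschitz function $g$, Fubini's theorem shows that $\int_0^yg(y-x)f(x)\,dx$ is the integral of $g(0)f(y)+\int_0^yg'(y-x)f(x)\,dx$. Apply this inductively to (12) for cycles truncated after $m$ periods, and let $m\to\infty$ by dominated convergence. We find that $W$ is the integral of

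$$W'(y)=E\sum_{k\le\tau}g_k(Y_k),\qquad g_k=\omega'+V(\sigma^{k-1}v)f.$$

The functions $g_k$ are uniformly bounded, which proves (iii).

If $F\in\mathcal F_L$, the $g_k$ also have uniformly bounded variation, since $\omega'$ is bounded and monotone. For fixed demands, $Y_k$ is a translate of $y$, and $\mathbf 1[\tau\ge k]$ is nondecreasing in $y$. The $k$th summand thus has variation at most $C\,\mathbf 1[\tau\ge k]$ on $[0,y]$, where $\tau$ is evaluated at the right endpoint. Summing and taking expectations proves (iv). □

## Appendix B. Proof of Lemma 5

The plan that never orders shows that $0\le\lambda_F^\psi\le b+\psi(0)$. Take a policy with plans in $\mathcal P(\nu)$, and let its last cycle run to completion. Considering each possible starting period $t$ of that cycle, we bound the expected sum of $|Q_F(y_s)-\lambda_F^\psi|$ over its periods $s>T$ by

$$C\sum_{t\le T}\ \sup_{p\in\mathcal P(\nu)}E[\tau^2;\ \tau>T-t+1]\le C.$$

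Conditioning at the start of each cycle now shows that (3) differs by at most $C$ from

$$T\lambda_F^\psi+E\sum_{t\le T:\,x_t=0}\left(A_F(p^t)+\psi(p_1^t)-\lambda_F^\psi N_F(p^t)\right).$$

The summands are nonnegative, and they vanish if a minimizing plan is repeated. By Lemma 3, some optimal policy uses only plans in $\mathcal P(\nu)$. This proves the estimate for $\mathrm{OPT}^\psi_T$, and also (7).

Finally, repeating any plan with bounded orders and $E\tau^2<\infty$ gives the long-run average cost $A_F/N_F$, by the renewal-reward theorem. This is at least $\lim_T\mathrm{OPT}_T(F)/T=\lambda_F$, so $J_F\ge0$. □

## Appendix C. Proof of Lemma 7

Put $\alpha=\min\{b/2,h\}$, $\gamma=\alpha/10$, and $\bar\theta=2b/\gamma$. For $0<\ell\le w$ and $\theta\in[0,\bar\theta]^K$, define

$$f_\theta=4\ell\Lambda+\frac q{2w}\mathbf 1_{[1/4,\,1/4+w)}+\sum_{j=1}^K\theta_j\mathbf 1_{[a_{j-1},a_j)}+\frac{m_\theta}w\mathbf 1_{[1/2,\,1/2+w)},$$

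where $m_\theta=1-\ell-q/2-\epsilon\sum_j\theta_j$. For small $w$, this is a density bounded by $M=2/w$. We call the two intervals of length $w$ the *clusters*, and we omit the dependence of $Q,A,N,J$ and $\lambda$ on $\theta$.

*Step 1: Locating the optimal plans.* Let $w\to0$. All limits in this step are uniform in $\ell$, $K$ and $\theta$. The demand law tends to the law with masses $q/2$ at $1/4$ and $1-q/2$ at $1/2$. Thus $Q$ converges uniformly to a function $Q_*$ with slopes $-b$, $-b/2$ and $h$, which satisfies $Q_*(y)-Q_*(1/2)\ge\alpha|y-1/2|$.

Fix $n$, and consider the plan $(\frac12,\frac14,\ldots,\frac14,0,0,\ldots)$ with $n$ positive orders. Its cycle length has uniformly bounded moments, since $P(D_1\ge1/4)\ge1/2$. With probability $1-o(1)$, the first $n+1$ demands lie in the clusters. On that event, $Y_k\in[1/2-nw,1/2]$ for $k\le\min\{\tau,n\}$, any demand in the upper cluster ends the cycle, and $\tau\le n+1$. Hence $A-Q_*(1/2)N\le b2^{-n}+o(1)$ for this plan. Since $n$ is arbitrary, Lemma 5 gives $\lambda\le Q_*(1/2)+o(1)$, and so

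$$Q(y)-\lambda\ge\alpha|y-1/2|-o(1)\qquad\text{uniformly in }y\ge0. \tag{13}$$

For admissible $\nu$ and $v\in\mathcal P(\nu)$, equation (12) and $J\ge0$ give

$$J(y,v)\ge Q(y)-\lambda. \tag{14}$$

If $p\in\mathcal P(\nu)$ is optimal, meaning $J(p)=0$, then (12)–(14) give

$$\alpha\left|p_1-\tfrac12\right|+\alpha\int_0^{p_1}\left|p_1+p_2-x-\tfrac12\right|f_\theta(x)\,dx\le o(1).$$

Therefore $p_1\to1/2$ and $p_1+p_2\to3/4$. We now fix $w<0.05$ so small that, for all $\ell\le w$, $K$ and $\theta$:

(a) every optimal plan has $p_1\in[0.45,0.55]$ and $p_1+p_2\in[0.7,0.8]$;

(b) $Q-\lambda\ge\gamma$ on $[0,0.35]$;

(c) $Q'\le-b/3$ on $[0,1/2]$, and $Q'>0$ on $[1/2+w,\infty)$;

(d) $m_\theta/w\ge\bar\theta$.

This fixes $M$, $B$ and $\kappa$. By Lemma 4(ii), it also fixes an upper bound $C_1\ge\gamma$ for $J$ on every admissible $\mathcal P(\nu)$. Set

$$\beta=\frac b{12C_1},\qquad\ell=\min\left\{w,\ \frac\beta2,\ \frac\kappa{2\bar\theta}\right\},$$

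and note that $\beta\le\bar\theta/24$. The mean of $f_\theta$ is within $\bar\theta\ell\le\kappa/2$ of its value $\bar\mu$ at $\theta=0$. Thus $\nu=\bar\mu-2\kappa$ is admissible for every $\theta$, with a margin of at least $\kappa/2$.

*Step 2: Flattening the cost of the first order.* For $z\in[0.7,0.8]$ and $v\in\sigma^2\mathcal P(\nu)$, define on $[0.45,0.55]$ the function

$$H(s)=J(s,z-s,v)=Q(s)-\lambda+\int_0^sJ(z-x,v)f_\theta(x)\,dx.$$

All of these plans lie in $\mathcal P(\nu)$. By (14) and (b),

$$H'(s)=Q'(s)+f_\theta(s)J(z-s,v),\qquad\gamma\le J(z-s,v)\le C_1. \tag{15}$$

It follows that $H'\le-b/6$ wherever $s<1/2$ and $f_\theta(s)\le2\beta$. Likewise, $H'\ge b$ wherever $f_\theta(s)\ge\bar\theta$, and $H'>0$ beyond $1/2+w$.

Let $\Pi_\theta(s)=\min_{z,v}H(s)\ge0$. Since $4\ell\Lambda\le\beta$, these derivative bounds and (d) show that $\Pi_\theta$ is nonincreasing to the left of $I$ and nondecreasing to its right. By (a), $\min_I\Pi_\theta=0$. The same bounds show that

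$$d_j(\theta)=\Pi_\theta(a_j)-\Pi_\theta(a_{j-1})$$

is negative when $\theta_j=\beta$ and positive when $\theta_j=\bar\theta$. By Lemma 4(ii), each $d_j$ is continuous.

The Poincaré–Miranda theorem [12] states that a continuous map from a $K$-dimensional box to $\mathbb R^K$ has a zero if, for each $j$, its $j$th coordinate has opposite signs on the two $j$th faces. We obtain $\theta\in[\beta,\bar\theta]^K$ for which all the values $\Pi_\theta(a_j)$ equal a common number $\Pi_0$. Let $f_0=f_\theta$ for this $\theta$. Property (ii) follows from the construction and (c).

By (15) and Lemma 4(iii), every $H'$ is $C$-Lipschitz within each cell $(a_{j-1},a_j)$. Since $H\ge\Pi_0$ at the endpoints, $H\ge\Pi_0-C\epsilon^2$ throughout $I$. As $\min_I\Pi_\theta=0$, we conclude that $\Pi_0\le C\epsilon^2$. The plans attaining $\Pi_\theta(a_j)$ therefore satisfy (iii), by (15).

*Step 3: Bounding the variation.* Choose $(z,v)$ attaining $\Pi_\theta(a_j)$, where $1\le j<K$. Then $H(a_{j\pm1})\ge H(a_j)$, so (15) gives

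$$0\le H(a_{j+1})-2H(a_j)+H(a_{j-1})=\epsilon(\theta_{j+1}-\theta_j)J(z-a_j,v)+O(\epsilon^2).$$

Hence $\theta_{j+1}-\theta_j\ge-C\epsilon$, and $\sum_j|\theta_{j+1}-\theta_j|\le\bar\theta+2C\ell$. The variation of $f_0$ is thus bounded independently of $K$.

Passing from $F_0$ to $F_j$ changes the density by $\pm\beta/2$ on two adjacent cells. The density remains in $[0,M]$, its variation grows by at most $2\beta$, and its mean changes by $\beta\epsilon^2/2$. This proves (i) for large $K$. □

## Appendix D. Proof of Lemma 8

We reveal additional information that removes the hidden state. Divide time into *experiments*, each starting from a known stock $y$ after ordering. If the first demand $D$ is at least $y$, the experiment ends and reports a stock-out. Otherwise it lasts one more period, with demand $D'$, and reports $D+D'$.

The report determines the signals during the experiment and the stock left at its end. The seed and the first $T$ reports therefore determine the first $T$ signals. Let $k_j(y)$ be the divergence between the laws of one report under $F_0$ and $F_j$. We will show that

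$$k_j(y)\le C\left(\epsilon^3+\varphi_j(y)^2\right). \tag{16}$$

This gives $\sum_jk_j(y)\le C\epsilon^2$ for every $y$. The lemma then follows from the chain rule and the data-processing inequality.

The law of a report depends on $y$ only through $\min\{y,1\}$, so assume $0<y\le1$. Write $\varphi=\varphi_j$. Under $F_i$, the report has an atom of mass $1-F_i(y)$ and otherwise has the density

$$g_i(s)=\int_0^yf_i(x)f_i(s-x)\,dx.$$

We bound the Kullback–Leibler divergence by the $\chi^2$ divergence. Since $1-F_j\ge1/3$ on $I$ and $f_j\ge f_0/2$,

$$k_j(y)\le3\varphi(y)^2+4\int\frac{(g_0-g_j)^2}{g_0}.$$

Split $g_0-g_j=\Gamma_1+\Gamma_2$, where

$$\Gamma_1(s)=\int_0^yf_j(x)\varphi'(s-x)\,dx,\qquad\Gamma_2(s)=\int_0^y\varphi'(x)f_0(s-x)\,dx.$$

We use $f_0\ge4\ell\Lambda$ and $\|\varphi\|_2^2\le C\epsilon^3$ throughout.

*The term $\Gamma_1$.* The function $f_j\mathbf 1_{[0,y]}$ has total variation at most $Cy$, because $f_j=4\ell\Lambda$ on $[0,1/4)$. Integration by parts and Young's inequality give $\|\Gamma_1\|_2^2\le C\epsilon^3y^2$.

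On the support of $\Gamma_1$, we can write $s=a+x_0$ with $a\in I$ and $x_0\in[0,y]$. The points $x\in[0,y]$ with $|x-x_0|\le1/4$ form an interval of length at least $y/4$. On it, $\Lambda(s-x)\ge1/5$, and the integral of $\Lambda(x)$ is at least $cy^2$. Thus $g_0(s)\ge cy^2$, and $\int\Gamma_1^2/g_0\le C\epsilon^3$.

*The term $\Gamma_2$.* This term vanishes unless $y\ge0.45$ and $0.45\le s\le1+\min\{y,1/2\}$. On this range, put $\eta=1+y-s\in[0,2]$. If $s\le1.2$, integrating over $x\in[0.3,0.4]$ gives $g_0(s)\ge c$. If $s>1.2$, integrate over $x=s-1+r$ with $0\le r\le\min\{\eta,1/4\}$, where $\Lambda(x)\ge1/5$ and $\Lambda(s-x)=r$. In both cases, $g_0(s)\ge c\eta^2$.

Write $f_0=4\ell\Lambda+f^{\mathrm{st}}$, where $f^{\mathrm{st}}$ is the step function of Lemma 7(ii). Its contribution to $\Gamma_2$ is

$$\varphi(y)f^{\mathrm{st}}(s-y)+\left((\varphi\mathbf 1_{[0,y]})*df^{\mathrm{st}}\right)(s).$$

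This has squared $L^2$ norm at most $C(\varphi(y)^2+\epsilon^3)$. It is supported in $[0.7,1.05]$, where $g_0\ge c$.

The contribution of $4\ell\Lambda$ is $4\ell$ times

$$\varphi(y)\Lambda(s-y)+\int_0^y\varphi(x)\Lambda'(s-x)\,dx.$$

Here $\Lambda(s-y)\le\eta$, and the integrand vanishes unless $x\ge y-\eta$. The expression is therefore at most $\varphi(y)\eta+C\epsilon\min\{\epsilon,\eta\}$ in absolute value. Its square, divided by $g_0$, has integral at most

$$C\int_0^2\left(\varphi(y)^2+\frac{\epsilon^2\min\{\epsilon,\eta\}^2}{\eta^2}\right)d\eta\le C\left(\varphi(y)^2+\epsilon^3\right).$$

This proves (16). □
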